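\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Stability and Strategy-Proofness\\
in Controlled School Choice\\
with Assignment-Dependent Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We revisit the controlled school choice model of Kitahara and Okumura (2025).
Every student has one type at each school, and a school ranks applicants by a
weak order that varies with the types of the students it already holds. Their
main theorem assumes preference for diversity, within-type ordering and
distributional consistency. It states that their deferred acceptance mechanism
is stable and that no group of students can all strictly gain by misreporting.
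We give a short proof that uses no outside result. Once ties are broken, every
applicant pool has exactly one subset that respects the priorities. Existence
follows by filling seats one at a time. A comparison of two such subsets gives
uniqueness, substitutability and size monotonicity, and these identify the
subset with the choice made in the mechanism. Student-optimal stability in the
absence of ties follows as well.

\textbf{Keywords}: Controlled school choice; Assignment-dependent priorities;
Deferred acceptance; Stability; Group strategy-proofness

\textbf{JEL Classification Numbers}: C78; D47

\section{Introduction}

Schools that pursue diversity often treat an applicant differently according to
whom they have already admitted. A reserve favors a group until its reserved
seats are taken, and a quota excludes a group once its ceiling is reached.
Kitahara and Okumura (2025), henceforth KO, bring these policies and bonus
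points into one model.\footnote{All numbering and all comparisons refer to the
arXiv version of March 2025. We have not been able to consult the journal
version.} A school has a weak priority order for every set of students it might
hold, and these orders are linked by three properties, called \textbf{PD},
\textbf{WO} and \textbf{DC}. The main theorem of KO states that, under these
properties, a particular student-proposing deferred acceptance (SPDA) mechanism
is stable and group strategy-proof.

The difficulty lies in the choice function of a school. KO define it by a
procedure that scans the applicants and, when the school is full, drops a
student of lowest priority. Each replacement can change the priority order.
Hence they show that a lowest student exists, and that every rejection remains
justified, ties included, after all later replacements. Their proof takes five
lemmas, one of which contains six claims, and then invokes two general theorems
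on the SPDA.

In this study, we prove the theorem without following rejected students through
the procedure. We break ties at the outset and call a subset of the applicants
a \textit{selection} if it meets the requirements of stability at a single
school. The argument then has three steps.

First, a selection exists, because giving the next seat to the best remaining
applicant never creates justified envy. No student is ever removed in this
step. Second, one comparison between selections from nested pools shows that
the selection is unique, substitutable and size monotonic. Third, by these
properties, one extra applicant displaces at most one student, and the
definition of a selection tells us who that is. It is the student dropped by
KO's procedure, so the procedure computes the selection.

Stability of the mechanism is then a restatement of the definition of a
selection. Group strategy-proofness follows from a short count, which we
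include so that the proof is self-contained. The same lemmas give KO's second
theorem, on student-optimality when there are no ties.

\section{Literature Review}

Controlled school choice goes back to Abdulkadiro\u{g}lu and S\"{o}nmez (2003).
Hafalir et al.\ (2013), Ehlers et al.\ (2014) and Echenique and Yenmez (2015)
study reserves, soft bounds and quotas, and Erdil and Kumano (2019) allow ties.
Much of this literature proceeds, as we do, by verifying substitutability of a
choice rule and running the algorithm of Gale and Shapley (1962).

The closest work is KO, to whom the model, the mechanism and both theorems are
due. Our selections are a tie-broken form of their consistent choices (their
Definition 1), and the counting of types in our Lemma 2 adapts the arguments of
their Lemma 4 and Claim 6. Our contribution is to establish existence and
uniqueness independently of their procedure and to recover the procedure
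afterwards. This removes the need for their Lemmas 1 and 2, for the step-by-step
analysis in their Claims 1--5, and for a second notion of stability.

Filling seats one at a time, with a claim that weakens as its group receives
seats, is an old idea. It appears in marginal allocation (Fox, 1966) and in
apportionment (Balinski and Young, 1982), where the outcome is also described
by pairwise inequalities. \c{C}elebi and Flynn (2023) study priorities that
adapt to the number of admitted members of a group. Echenique et al.\ (2026)
characterize when a greedy rule is unique and path independent, for a school
with a fixed strict priority ranking and a preference over cohorts. In KO's
model, neither scores nor a preference over cohorts is given, so we work with
the pairwise comparisons directly.

Finally, our arguments on the SPDA concern known facts. Identity (\ref{pi})
below is a case of the path independence result of Aizerman and Malishevski
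(1981). Group strategy-proofness is due to Dubins and Freedman (1981) in the
classical model, and to Hatfield and Kojima (2009) for substitutable and size
monotonic choice. Our count borrows the device of looking at a last event of
the algorithm from the proof of the blocking lemma in Gale and Sotomayor
(1985); see also Mart\'{\i}nez et al.\ (2010). The optimality argument is that
of Gale and Shapley (1962), as extended in Roth and Sotomayor (1990).

\section{Basic Model}

There are finitely many students $I$ and schools $S$, and school $s$ has
$q_s\geq 1$ seats. A \textbf{matching} $\mu$ gives each student $i$ an outcome
$\mu(i)\in S\cup\{\emptyset\}$ so that $\mu(s)=\{i:\mu(i)=s\}$ has at most $q_s$
members for each $s$. Student $i$ has a strict preference $P_i$ over
$S\cup\{\emptyset\}$, with weak part $R_i$, and finds $s$ \textbf{acceptable} if
$sP_i\emptyset$. We write $K+i$ for $K\cup\{i\}$ and $K-i$ for
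$K\setminus\{i\}$.

For every $K\subseteq I$ with $|K|\leq q_s-1$, school $s$ has a weak order
$\succsim_s^K$ on $(I\setminus K)\cup\{\emptyset\}$, with strict part
$\succ_s^K$ and indifference $\sim_s^K$. It ranks the candidates for one more
seat when $s$ holds $K$, and $\emptyset$ stands for leaving that seat vacant. A
matching $\mu$ is \textbf{stable} if it is

\begin{itemize}
\item \textbf{individually rational}: $\mu(i)R_i\emptyset$ for all $i$, and
$i\succsim_s^{\mu(s)-i}\emptyset$ whenever $i\in\mu(s)$;

\item \textbf{fair}: $i\succsim_s^{\mu(s)-i}k$ whenever $i\in\mu(s)$ and
$sP_k\mu(k)$;

\item \textbf{non-wasteful}: $\emptyset\succ_s^{\mu(s)}k$ whenever
$|\mu(s)|<q_s$ and $sP_k\mu(k)$.
\end{itemize}

In the rest of this section we fix a school and drop the subscript $s$. The
school partitions the students into \textbf{types}, and the partition may differ
across schools. Let $n_i(K)$ be the number of students in $K$ who have the type
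of $i$, and put $n_\emptyset(K)=0$. We assume the following properties
throughout. Here $i,j,k\in I\cup\{\emptyset\}$ are distinct, and each property
is required whenever the comparisons in it are defined.

\begin{description}
\item[PD (Preference for Diversity)] Let $n_i(K')\leq n_i(K)$ and
$n_j(K')\geq n_j(K)$. If $i\succsim^K j$, then $i\succsim^{K'}j$. If
$i\succ^K j$, then $i\succ^{K'}j$.

\item[WO (Within-Type Ordering)] The comparison of two students $i,j$ of the
same type under $\succsim^K$ does not depend on $K$. We denote it by
$i\succsim j$.

\item[DC (Distributional Consistency)] Let $i,j\notin K$ be students of the same
type with $i\succsim j$. If $j\succsim^{K+i}k$, then $i\succsim^{K+j}k$. If
$j\succ^{K+i}k$, then $i\succ^{K+j}k$.
\end{description}

The first two clauses of KO's statement of \textbf{DC} imply the version above,
so their hypotheses imply ours. Section 5 explains why we use this version.

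Next, we break ties. By \textbf{WO}, the school can number the students so that
$i\succsim j$ whenever $i<j$ have the same type. Fix any such
numbering,\footnote{KO also require the students to be numbered type by type.
We do not need this.} and treat $\emptyset$ as larger than every student. Define
a strict linear order $\rhd^K$ on $(I\setminus K)\cup\{\emptyset\}$ by
\begin{equation*}
i\rhd^K j\quad\Longleftrightarrow\quad i\succ^K j,\ \text{ or }\ i\sim^K j
\text{ and } i<j.
\end{equation*}
Thus $i\rhd^K\emptyset$ means $i\succsim^K\emptyset$, and $\emptyset\rhd^K i$
means $\emptyset\succ^K i$. The three properties carry over as follows.

\begin{description}
\item[(P1)] If $i\rhd^K j$, $n_i(K')\leq n_i(K)$ and $n_j(K')\geq n_j(K)$, then
$i\rhd^{K'}j$.

\item[(P2)] For students $i,j$ of the same type, $i\rhd^K j$ if and only if
$i<j$.

\item[(P3)] If students $i<j$ outside $K$ have the same type and
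$j\rhd^{K+i}k$, then $i\rhd^{K+j}k$.
\end{description}

Indeed, (P1) follows from \textbf{PD}, because the numbering does not depend on
$K$, and (P2) follows from the choice of the numbering. In (P3), if
$j\succ^{K+i}k$, then \textbf{DC} gives $i\succ^{K+j}k$. Otherwise
$j\sim^{K+i}k$ and $i<j<k$, and \textbf{DC} gives $i\succsim^{K+j}k$, which
suffices.

\begin{definition}
A set $X\subseteq J\subseteq I$ with $|X|\leq q$ is a \textbf{selection} from
$J$ if

\begin{description}
\item[(S1)] $i\rhd^{X-i}k$ for all $i\in X$ and all
$k\in(J\setminus X)\cup\{\emptyset\}$, and

\item[(S2)] if $|X|<q$, then $\emptyset\rhd^X k$ for all $k\in J\setminus X$.
\end{description}
\end{definition}

By (P2), condition (S1) implies

\begin{description}
\item[(S3)] if $i\in X$ and $k\in J\setminus X$ have the same type, then $i<k$.
\end{description}

The two results below, proved in Appendix A, are the core of the argument.

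\begin{lemma}
Every $J\subseteq I$ has a selection.
\end{lemma}

\begin{lemma}
Let $J\subseteq J'\subseteq I$. If $X$ is a selection from $J$ and $Y$ is a
selection from $J'$, then $|X|\leq|Y|$ and $Y\cap J\subseteq X$.
\end{lemma}

Taking $J'=J$ in Lemma 2 shows that the selection from $J$ is unique. We denote
it by $C(J)$, or by $C_s(J)$ when the school matters. Lemma 2 then says that $C$
is \textbf{size monotonic} and \textbf{substitutable}: for $J\subseteq J'$,
\begin{equation*}
|C(J)|\leq|C(J')|\qquad\text{and}\qquad C(J')\cap J\subseteq C(J).
\end{equation*}

\section{Mechanisms}

We now describe the mechanism of KO. Given $L\subseteq I$ with $|L|=q_s+1$, say
that $r\in L$ has \textbf{lowest priority within} $L$ if
$i\succsim_s^{L-i-r}r$ for all $i\in L-r$. To compute KO's choice
$C_s^{\succsim}(J)$, start with $X$ empty, take the students $a\in J$ in
increasing order of the numbering of $s$, and update $X$ as follows.

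\begin{description}
\item[(U1)] If $|X|<q_s$, add $a$ to $X$ when $a\succsim_s^X\emptyset$, and
otherwise leave $X$ unchanged.

\item[(U2)] If $|X|=q_s$, replace $X$ by $X+a-r$, where $r$ has the largest
number among the students with lowest priority within $X+a$.
\end{description}

The final $X$ is $C_s^{\succsim}(J)$. Our proof will show that the student $r$
in (U2) exists.

The mechanism $\bar\phi$ runs the SPDA with these choice functions. In each
round, pick any student who is not held and who has an acceptable school that
has not rejected her. She applies to the best such school $s$. The school
applies $C_s^{\succsim}$ to the set consisting of her and the students it holds,
keeps those chosen, and rejects the others. No student applies to a school
twice, so eventually no student can be picked. The students then held form the
matching $\bar\phi(P)$.

A mechanism $\phi$ is \textbf{stable} if $\phi(P)$ is stable for every
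preference profile $P$. It is \textbf{group strategy-proof} if there are no $P$,
nonempty $J\subseteq I$ and reports $P_J'$ such that every $j\in J$ strictly
prefers $\phi(P_J',P_{-J})(j)$ to $\phi(P)(j)$ under $P_j$.

\begin{theorem}[Kitahara and Okumura]
If the priorities of every school satisfy \textbf{PD}, \textbf{WO} and
\textbf{DC}, then $\bar\phi$ is well defined, stable and group strategy-proof.
\end{theorem}

Appendix B contains the proof. We first show that $C_s^{\succsim}=C_s$. Each
school therefore ends with the selection from all the students who applied to
it, which gives stability. For incentives, suppose that a misreport benefits
all who take part in it. We stop the truthful run when the last of the
beneficiaries is rejected by the school she would gain. A count shows that every
beneficiary must be held at that moment, although one has just been rejected.

\begin{theorem}[Kitahara and Okumura]
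Suppose in addition that no order $\succsim_s^K$ has ties. Then, for every $P$,
every student weakly prefers $\bar\phi(P)$ to every stable matching. In
particular, no stable matching Pareto dominates $\bar\phi(P)$.
\end{theorem}

This is also proved in Appendix B.

\section{Adjusted scoring rule}

KO's main application gives each student a score $\sigma_i$ and each type a
non-increasing bonus function on the nonnegative integers. Write $\alpha_i$ for
the bonus function of the type of $i$. An \textbf{adjusted scoring rule} ranks
candidates, given $K$, by
\begin{equation*}
f_i(K)=\sigma_i+\alpha_i(n_i(K)),\qquad f_\emptyset(K)=\underline{\sigma},
\end{equation*}
where $\underline{\sigma}$ is a constant. The following observation of KO holds
with our form of \textbf{DC}.

\begin{proposition}
Every adjusted scoring rule satisfies \textbf{PD}, \textbf{WO} and \textbf{DC}.
\end{proposition}

\textbf{Proof.} \textbf{PD} holds because bonuses are non-increasing, and
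\textbf{WO} because students of one type receive the same bonus. In \textbf{DC},
we have $\sigma_i\geq\sigma_j$, and $K+i$ and $K+j$ have the same type counts.
Hence $f_i(K+j)\geq f_j(K+i)$ and $f_k(K+j)=f_k(K+i)$. \textbf{Q.E.D.}

\medskip

As printed in KO, \textbf{DC} also requires that $k\succ^{K+i}j$ imply
$k\succ^{K+j}i$. This fails for zero bonuses with $\sigma_i>\sigma_k>\sigma_j$
and $q\geq 2$. It appears to be a misprint, since KO's discussion of the
property uses the form in Section 3. Our proof covers both readings.

\section{Concluding Remarks}

The proof separates the roles of the three properties. \textbf{PD} and
\textbf{WO} alone give Lemma 2, and hence at most one selection from each pool.
\textbf{DC} is used only in one case of Lemma 1, to guarantee existence. The
proofs also give a simpler description of KO's choice function: repeatedly admit
the best remaining applicant under the current tie-broken order, and stop when
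the school is full or $\emptyset$ ranks first.

Like KO's proof, ours relies on each student having a single type at each school
and on priorities being weak orders. It does not address overlapping types or
partial orders.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., S\"{o}nmez, T. 2003. ``School choice: A mechanism
design approach,'' American Economic Review 93(3), 729--747.

\item Aizerman, M.A., Malishevski, A.V. 1981. ``General theory of best variants
choice: Some aspects,'' IEEE Transactions on Automatic Control 26(5),
1030--1040.

\item Balinski, M.L., Young, H.P. 1982. Fair Representation: Meeting the Ideal
of One Man, One Vote. Yale University Press.

\item \c{C}elebi, O., Flynn, J.P. 2023. ``Adaptive priority mechanisms,''
Working paper.

\item Dubins, L.E., Freedman, D.A. 1981. ``Machiavelli and the Gale--Shapley
algorithm,'' American Mathematical Monthly 88(7), 485--494.

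\item Echenique, F., Mekonnen, T., Yenmez, M.B. 2026. ``Distributional
preferences for market design,'' arXiv:2602.08035.

\item Echenique, F., Yenmez, M.B. 2015. ``How to control controlled school
choice,'' American Economic Review 105(8), 2679--2694.

\item Ehlers, L., Hafalir, I.E., Yenmez, M.B., Yildirim, M.A. 2014. ``School
choice with controlled choice constraints: Hard bounds versus soft bounds,''
Journal of Economic Theory 153, 648--683.

\item Erdil, A., Kumano, T. 2019. ``Efficiency and stability under substitutable
priorities with ties,'' Journal of Economic Theory 184, 104950.

\item Fox, B. 1966. ``Discrete optimization via marginal analysis,'' Management
Science 13(3), 210--216.

\item Gale, D., Shapley, L.S. 1962. ``College admissions and the stability of
marriage,'' American Mathematical Monthly 69(1), 9--15.

\item Gale, D., Sotomayor, M. 1985. ``Some remarks on the stable matching
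problem,'' Discrete Applied Mathematics 11(3), 223--232.

\item Hafalir, I.E., Yenmez, M.B., Yildirim, M.A. 2013. ``Effective affirmative
action in school choice,'' Theoretical Economics 8(2), 325--363.

\item Hatfield, J.W., Kojima, F. 2009. ``Group incentive compatibility for
matching with contracts,'' Games and Economic Behavior 67(2), 745--749.

\item Kitahara, M., Okumura, Y. 2025. ``A stable and strategy-proof controlled
school choice mechanism with integrated and flexible rules,'' arXiv:2503.18220.
Journal version: International Journal of Game Theory 55, 25 (2026).

\item Mart\'{\i}nez, R., Mass\'{o}, J., Neme, A., Oviedo, J. 2010. ``The
blocking lemma for a many-to-one matching model,'' Journal of Mathematical
Economics 46, 937--949.

\item Roth, A.E., Sotomayor, M.A.O. 1990. Two-Sided Matching: A Study in
Game-Theoretic Modeling and Analysis. Cambridge University Press.
\end{description}

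\section*{Appendix A}

\subsection*{Proof of Lemma 1.}

The empty set satisfies (S1). Let $X$ be a largest subset of $J$ that has at
most $q$ members and satisfies (S1). Suppose that (S2) fails. Then $|X|<q$, and
the $\rhd^X$-best element of $(J\setminus X)\cup\{\emptyset\}$ is a student $x$.
We obtain a contradiction by showing that $X+x$ satisfies (S1).

Take $k\in(J\setminus(X+x))\cup\{\emptyset\}$. We have $x\rhd^X k$ by the choice
of $x$, so it remains to show $i\rhd^{X-i+x}k$ for $i\in X$. If $i$ and $x$ have
different types, this follows from $i\rhd^{X-i}k$ by (P1), because adding $x$
leaves $n_i$ unchanged and does not lower $n_k$. If they have the same type,
then $i<x$ by (S3), and it follows from $x\rhd^X k$ by (P3) with $K=X-i$.
\textbf{Q.E.D.}

\subsection*{Proof of Lemma 2.}

First, suppose $|X|>|Y|$. Some type has more members in $X$ than in $Y$, so
there is $j\in X\setminus Y$ with $n_j(Y)\leq n_j(X-j)$. By (S1),
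$j\rhd^{X-j}\emptyset$, and so $j\rhd^Y\emptyset$ by (P1). Since $|Y|<q$ and
$j\in J'\setminus Y$, this contradicts (S2) for $Y$.

Second, suppose that there is $i\in(Y\cap J)\setminus X$. Any student in $X$ of
the same type as $i$ is smaller than $i$, by (S3) for $X$, and therefore belongs
to $Y$, by (S3) for $Y$. Hence
\begin{equation}
n_i(X)\leq n_i(Y-i). \label{ci}
\end{equation}
If $|X|<q$, then (P1) turns $i\rhd^{Y-i}\emptyset$ into $i\rhd^X\emptyset$,
contradicting (S2) for $X$. Thus $|X|=q\geq|Y|$. By (\ref{ci}), the type of $i$
has fewer members in $X$ than in $Y$, so another type has more. Hence there is
$j\in X\setminus Y$ with
\begin{equation}
n_j(X-j)\geq n_j(Y). \label{cj}
\end{equation}
By (S1) for $Y$, $i\rhd^{Y-i}j$. By (\ref{ci}), (\ref{cj}) and (P1),
$i\rhd^{X-j}j$. This contradicts (S1) for $X$. \textbf{Q.E.D.}

\section*{Appendix B}

We first relate the selection to KO's procedure and to the SPDA, and then prove
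the two theorems.

\begin{lemma}
For every school and every $J\subseteq I$, the set $C^{\succsim}(J)$ is well
defined and equals $C(J)$.
\end{lemma}

\textbf{Proof.} We use induction on $|J|$, the empty set being trivial. Let $a$
be the largest student in $J$. By induction, the procedure holds $X=C(J-a)$ when
it reaches $a$. Put $Y=C(J)$. Lemma 2 gives $Y\subseteq X+a$ and $|Y|\geq|X|$.
So either $Y=X+a$, or $Y=X+a-r$ for some $r\in X+a$.

First, let $Y=X+a$. Then $|X|<q$, and $a\rhd^X\emptyset$ by (S1). Hence (U1)
produces $Y$.

Second, let $Y=X+a-r$ and $|X|=q$. By (S1), $i\rhd^{Y-i}r$ for all $i\in Y$, so
$r$ has lowest priority within $X+a$. If some $i\in Y$ also has lowest priority
within $X+a$, then $i\sim^{Y-i}r$ and therefore $i<r$. Hence (U2) is well
defined and produces $Y$.

Third, let $Y=X+a-r$ and $|X|<q$. By (S2), $\emptyset\rhd^Y r$. If $r\neq a$,
then $r<a$ and $a\in Y$, so $r$ and $a$ have different types by (S3). Then (P1)
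turns $r\rhd^{X-r}\emptyset$, which holds by (S1) for $X$, into
$r\rhd^Y\emptyset$, a contradiction. Hence $r=a$, $Y=X$ and
$\emptyset\rhd^X a$, and (U1) produces $Y$. \textbf{Q.E.D.}

\begin{lemma}
After each round of the SPDA, school $s$ holds $C_s(A_s)$, where $A_s$ is the
set of students who have applied to $s$ so far. At termination,
$A_s=\{i:sR_i\bar\phi(P)(i)\}$.
\end{lemma}

\textbf{Proof.} By substitutability, $C(A+a)\subseteq C(A)+a\subseteq A+a$. A
selection from a pool is also a selection from any smaller pool that contains
it. Hence, by uniqueness,
\begin{equation}
C(C(A)+a)=C(A+a). \label{pi}
\end{equation}
With Lemma 3, this gives the first statement by induction on rounds. The second
holds because each student applies to her acceptable schools in order of
preference, until she reaches her final school or exhausts them.
\textbf{Q.E.D.}

\subsection*{Proof of Theorem 1.}

The mechanism is well defined by Lemma 3. Let $\mu=\bar\phi(P)$. Students apply
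only to acceptable schools, so $\mu(i)R_i\emptyset$ for all $i$. By Lemma 4,
$\mu(s)$ is the selection from a pool whose unselected members are exactly the
students $k$ with $sP_k\mu(k)$. Thus (S1) gives fairness and the rest of
individual rationality, and (S2) gives non-wastefulness. Hence $\mu$ is stable.

Next, suppose that every member of a nonempty group $J$ strictly gains at
$\nu=\bar\phi(P_J',P_{-J})$. Let $G=\{i:\nu(i)P_i\mu(i)\}$, so that
$J\subseteq G$. For each $i\in G$, $\nu(i)$ is a school to which $i$ applies in
the run under $P$ and which rejects her. Stop that run at the end of the round
in which the last of these rejections occurs. At this moment, every $i\in G$ has
applied to $\nu(i)$, and some member of $G$ is not held by any school.

Let $A_s$ be the set of applicants to $s$ up to this moment. Let $B_s$ be the
set of all applicants to $s$ in the run under $(P_J',P_{-J})$, so that
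$\nu(s)=C_s(B_s)$. Put
\begin{equation*}
E_s=(\nu(s)\cap G)\cup(A_s\setminus G).
\end{equation*}
Then $E_s\subseteq A_s$ by the choice of the moment. Moreover,
$E_s\subseteq B_s$, because a student $i\in A_s\setminus G$ reports $P_i$ in
both runs and has $sR_i\mu(i)R_i\nu(i)$, so that $i\in B_s$ by Lemma 4. By
substitutability, $C_s(E_s)$ contains both $\nu(s)\cap G$ and
$C_s(A_s)\setminus G$. These two sets are disjoint, so size monotonicity gives
\begin{equation*}
|\nu(s)\cap G|+|C_s(A_s)\setminus G|\leq|C_s(E_s)|\leq|C_s(A_s)|.
\end{equation*}
That is, $|\nu(s)\cap G|\leq|C_s(A_s)\cap G|$. Summing over $s$, at least $|G|$
members of $G$ are held at the chosen moment, a contradiction. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 2.}

Let $\nu$ be stable and put $B_s=\{i:sR_i\nu(i)\}$. Without ties, $\rhd_s^K$
coincides with $\succ_s^K$, so stability says that $\nu(s)$ satisfies (S1) and
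(S2) in the pool $B_s$. Hence $\nu(s)=C_s(B_s)$.

Suppose that the SPDA rejects some student $i$ at the school $s=\nu(i)$, and
consider the first round in which this happens. Let $A_s$ be the set of
applicants to $s$ up to the end of that round. No $j\in A_s$ had been rejected
by $\nu(j)$ when she applied to $s$, and $\nu(j)R_j\emptyset$, so $sR_j\nu(j)$.
Thus $A_s\subseteq B_s$, and substitutability gives $i\in C_s(A_s)$. By Lemma 4,
$s$ holds $i$ after that round, a contradiction. Hence no student $i$ is
rejected by $\nu(i)$, and $\bar\phi(P)(i)R_i\nu(i)$ for all $i$.
\textbf{Q.E.D.}

\end{document}
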